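# Interpolation conditions and descent directions for Lipschitz monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which finite sets of values can be taken by a monotone $L$-Lipschitz mapping on $R^n$. The exact conditions form an infinite family of inequalities, and no finite algebraic system can replace them: for $n\ge2$, the admissible data on three points are not a semialgebraic set. An explicit inequality nevertheless determines the least Lipschitz constant up to a factor depending only on the number of points. It gives an exact criterion for the existence of a Lipschitz monotone interpolant, and testing this criterion on rational data is coNP-complete. Under nondegeneracy assumptions, when the feasible set contains a line orthogonal to the data, we also find all guaranteed descent directions.

**MSC:** 90C33; 65K10; 47H05

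**Keywords:** variational inequality problem; monotone mapping; interpolation condition; descent direction; performance estimation

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex. The variational inequality problem $\mathrm{VI}(F,K)$ asks for a point $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in K. \tag{1.1}$$

We study it for mappings that are monotone and $L$-Lipschitz on the whole space:

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\quad\forall x,y\in R^n. \tag{1.2}$$

The extragradient method (see [1]) and its successors (see [2, 3]) evaluate $F$ at an iterate $x$ and a predictor $\bar x$, and then move along a descent direction of $\frac12\|x-x^*\|^2$. Huang, Ma and Liu (see [4]) counted five such directions in the literature and added the family $-d$, where

$$d=(1-\theta)F(x)+\theta F(\bar x),\qquad 0<\theta\le1. \tag{1.3}$$

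They left the case $\theta=0$ and the choice of step length for further study. A direction is safe when it works for every point that could be a solution, given the values observed. Behind the search for directions there is therefore a more basic question: *which finite sets of values are compatible with* (1.2)?

The same question arises in performance estimation, which computes exact worst cases of algorithms from interpolation conditions (see [5, 6]). For either property in (1.2) alone, the pairwise inequalities suffice, by the theorems of Kirszbraun (see [7]) and Minty (see [8]; the extension may be set-valued). Ryu, Taylor, Bergeling and Giselsson (see [9]) showed that they do not suffice for both properties together. Analyses of extragradient-type methods have thus used them as a relaxation (see [10]). Rubbens, Hendrickx and Taylor (see [11]) derived stronger necessary conditions by a one-point extension procedure that can be iterated. To our knowledge, it has remained open whether any finite algebraic conditions are exact.

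We settle this question and describe what takes the place of such conditions.

- The exact conditions are linear inequalities in the pairwise slacks of (1.2), indexed by finite networks (Theorem 3.1).
- For $n\ge2$, no semialgebraic condition is exact, even on three points. The obstruction is a sharp power law with exponent $3+2\sqrt2$ (Theorem 3.4).
- Convex combinations of values, as in (1.3), determine the least Lipschitz constant up to a factor depending only on the number of points (Theorem 3.2). This gives an exact existence criterion (Corollary 3.1), which is coNP-complete to test (Theorem 3.3).
- For $K=R^n$, $n\ge3$ and two nondegenerate evaluations, (1.3) is the complete list of guaranteed descent directions (Corollary 4.1). In the plane there can be others (Example 4.1).

Section 2 collects the tools, and Section 3 proves the interpolation theorems. Section 4 treats descent directions and gives examples. Section 5 concludes.

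## 2 Preliminaries and networks

By *data* we mean pairs $(x_i,f_i)\in R^n\times R^n$, indexed by $E=\{1,\dots,m\}$, $m\ge2$. Their slacks are

$$p_{ij}=L^2\|x_i-x_j\|^2-\|f_i-f_j\|^2,\qquad q_{ij}=\langle f_i-f_j,x_i-x_j\rangle.$$

For $w\in R^m$ put

$$x(w)=\sum_iw_ix_i,\qquad f(w)=\sum_iw_if_i,\qquad q(w)=\sum_{i<j}|w_iw_j|\,q_{ij}.$$

**Definition 2.1** The data are *monotone* if all $q_{ij}\ge0$. They are *$L$-interpolable* if some $F$ satisfying (1.2) has $F(x_i)=f_i$ for all $i$. The infimum of such $L>0$ is denoted by $L^*$, with $L^*=\infty$ if there is none.

**Definition 2.2** A *network* is a finite set $V\supseteq E$ with a weight $c_{uv}=b_{uv}-\mathrm i\,a_{uv}$ on each unordered pair of distinct vertices, where $b_{uv}>0$ and $a_{uv}\ge0$. It is *real* if $a=0$.

For scalar or vector functions on $V$, write $\Delta\phi=\phi_u-\phi_v$ and

$$\mathcal E_c(\phi,\psi)=\sum_{\{u,v\}}c_{uv}\,\Delta\phi\cdot\Delta\psi,\qquad \mathcal E_c(\phi)=\mathcal E_c(\phi,\phi).$$

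The product is bilinear, without complex conjugation. A function $h$ is *harmonic* if $\mathcal E_c(h,\phi)=0$ whenever $\phi$ vanishes on $E$.

A harmonic function vanishing on $E$ is zero, as the real part of $\mathcal E_c(h,\bar h)=0$ shows. Hence every function on $E$ has a unique harmonic extension. Let $h^i$ extend the indicator of $i$, and put $\hat c_{ij}=-\mathcal E_c(h^i,h^j)$. Since $\sum_ih^i=1$, harmonic functions $g,h$ satisfy

$$\mathcal E_c(g,h)=\sum_{i<j}\hat c_{ij}\,(g_i-g_j)\cdot(h_i-h_j). \tag{2.1}$$

The first lemma is a known consequence of the transportation formula for enlargements (see [12, 13]).

**Lemma 2.1** *Let $F$ satisfy* (1.2) *and interpolate the data. If $w\ge0$ and $\sum_iw_i=1$, then*

$$\|F(x(w))-f(w)\|\le2\sqrt{Lq(w)}.$$

*Proof* Put $r=f(w)-F(x(w))$ and $y=x(w)+r/(2L)$. Then

$$0\le\sum_iw_i\langle f_i-F(y),x_i-y\rangle=q(w)+\langle f(w)-F(y),x(w)-y\rangle\le q(w)-\frac{\|r\|^2}{4L}.\qquad\square$$

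Below, $X,Y:V\to R^n$ always extend $(x_i)$ and $(f_i)$, respectively. Let $p_{uv},q_{uv}$ be their slacks, and set

$$J(X,Y)=\sum_{\{u,v\}}(b_{uv}p_{uv}+2La_{uv}q_{uv})=L^2\mathcal E_b(X)-\mathcal E_b(Y)+2L\,\mathcal E_a(X,Y).$$

The following use of separation is modelled on Ball's approach to Lipschitz extension (see [14]).

**Lemma 2.2** *Suppose that for every network and every $X$ there is a $Y$ with $J(X,Y)\ge0$. Then the data are $L$-interpolable.*

*Proof* Fix $V$ and $X$, and let $g(Y)$ be the vector of all $p_{uv}$ and $q_{uv}$. Its entries are concave in $Y$, so the set $\{y: y\le g(Y)\text{ for some }Y\}$ is convex. It is closed, because a lower bound on $p_{1u}$ bounds $Y_u$.

If this set does not contain $0$, strict separation gives weights $a,b\ge0$ with $\sup_YJ(X,Y)<0$. Each $p_{uv}$ is bounded above, so a small increase of all $b_{uv}$ preserves this inequality. This contradicts the hypothesis.

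Thus the data extend to any finite set of points with all slacks nonnegative. The value at $y$ lies in the compact ball with center $f_1$ and radius $L\|y-x_1\|$. Tychonoff's theorem now gives an extension to $R^n$. $\square$

**Lemma 2.3** *In a real network, for $i\ne j$ and $\lambda>0$,*

$$\sum_{\{u,v\}}c_{uv}\min\{\lambda|\Delta h^i|,\ \lambda^{-1}|\Delta h^j|\}^2\le2\hat c_{ij}.$$

*Proof* The function $\phi=\min\{\lambda h^i,\lambda^{-1}h^j\}$ vanishes on $E$. The functions $A=\lambda h^i-\phi$ and $B=\lambda^{-1}h^j-\phi$ are nonnegative and have disjoint supports, so $\Delta A\,\Delta B\le0$ on every edge. Harmonicity gives $\mathcal E_c(A,B)=-\hat c_{ij}+\mathcal E_c(\phi)$, that is,

$$\hat c_{ij}=\sum_{\{u,v\}}c_{uv}\big(|\Delta\phi|^2+|\Delta A\,\Delta B|\big).$$

The minimum in the statement is at most $|\Delta\phi|+|\Delta A\,\Delta B|^{1/2}$. Squaring and summing proves the claim. $\square$

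A nonzero vector of a subspace is *elementary* if its support is minimal among the nonzero vectors of that subspace.

**Lemma 2.4** (Theorem 1 in [15]) *Every vector $y$ of a subspace $W\subseteq R^k$ is a sum of at most $\dim W$ elementary vectors of $W$ whose nonzero coordinates have the signs of the corresponding coordinates of $y$.*

Finally, identify $R^2$ with $\mathbb C$. Let $\Sigma=\{\zeta:|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\}$, and let $\mathcal G$ be the class of mappings $G:\mathbb C\to\mathbb C$ whose difference quotients all lie in $\Sigma$. The next lemma is a special case of Kovalev's quasisymmetry theorem (see [16]); we include a short proof.

**Lemma 2.5** *For each $R\ge1$ there is a constant $C_R$ such that every $G\in\mathcal G$ satisfies*

$$|G(z)-G(z_0)|\le C_R|G(z_1)-G(z_0)|\quad\text{whenever }|z-z_0|\le R|z_1-z_0|.$$

*Proof* Assume $G(z_0)=0$. Suppose that $y,y'$ subtend an angle of at least $2\pi/3$ at $z$. Then $G(z)-G(y)$ and $G(z)-G(y')$, if nonzero, make an angle of at least $\pi/6$. Hence $|G(z)-G(y)|\le2|G(y)-G(y')|$, and

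$$|G(z)|\le5\max\{|G(y)|,|G(y')|\}.$$

With $y=z_0$ and $y'=z_1$, this bounds $G$ on the disc of radius $|z_1-z_0|/4$ about their midpoint. A disc of radius $\rho$ subtends an angle of at least $2\pi/3$ at every exterior point within $2\rho/\sqrt3$ of its center. We may therefore enlarge the radius by the factor $2/\sqrt3$ while multiplying the bound by $5$. The number of enlargements needed depends only on $R$. $\square$

## 3 Interpolation analysis

We begin with the exact conditions. The saddle point in the proof is a discrete form of the variational principle of Cherkaev and Gibiansky (see [17]).

**Theorem 3.1** *The data are $L$-interpolable if and only if, for every network,*

$$\operatorname{Re}\sum_{i<j}\hat c_{ij}\,(p_{ij}+2\mathrm iLq_{ij})\ge0. \tag{3.1}$$

*Proof* We have $J(X,Y)=\operatorname{Re}\mathcal E_c(LX+\mathrm iY)$. Let $H=LX^*+\mathrm iY^*$ be the harmonic extension of $(Lx_i+\mathrm if_i)$. By (2.1), the left side of (3.1) equals $J(X^*,Y^*)$.

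If $\phi$ vanishes on $E$, then $\mathcal E_c(H+\phi)=\mathcal E_c(H)+\mathcal E_c(\phi)$. The real part of the last term is nonnegative for real $\phi$ and nonpositive for purely imaginary $\phi$. Consequently

$$J(X^*,Y)\le J(X^*,Y^*)\le J(X,Y^*)\quad\text{for all }X,Y.$$

If $F$ is an interpolant, take $Y_u=F(X^*_u)$. All slacks are then nonnegative, and the first inequality gives (3.1). Conversely, (3.1) and the second inequality verify the hypothesis of Lemma 2.2. $\square$

**Remark 3.1** Interpolability thus depends only on the slacks, and not on $n$. The slacks are linear in the Gram matrix of the data. With the dimension left free, the admissible Gram matrices therefore form a closed convex cone.

To obtain an explicit criterion, we first pass to real networks at the cost of an absolute constant.

**Lemma 3.1** *Let $M>0$. Suppose that in every real network the harmonic extensions $\hat X,\hat F$ of $(x_i),(f_i)$ satisfy*

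$$\sum_{\{u,v\}}c_{uv}\big(\|\Delta\hat F\|^2-M^2\|\Delta\hat X\|^2\big)_+\le M\sum_{i<j}\hat c_{ij}q_{ij}. \tag{3.2}$$

*Then the data are $11M$-interpolable.*

*Proof* Dividing the $f_i$ by $M$, we may assume $M=1$. Set $L=11$. Given a network $b-\mathrm ia$ and a function $X$, form $\hat X,\hat F$ in the real network $c'=22a+18b$. Put

$$Z=X-\hat X,\qquad Y=\hat F+4Z,\qquad |\phi|^2=\mathcal E_b(\phi).$$

The function $Z$ vanishes on $E$. By harmonicity, (2.1), (3.2) and $c'\ge18b$,

$$\begin{aligned}
\mathcal E_{c'}(X,Y)&=\mathcal E_{c'}(\hat X,\hat F)+4\mathcal E_{c'}(Z)\\
&\ge18\big(|\hat F|^2-|\hat X|^2+4|Z|^2\big)\\
&\ge18\big(|\hat F|^2+2|Z|^2-2|X|^2\big)\ \ge\ 2|Y|^2-36|X|^2 .
\end{aligned}$$

Here we used $|\hat X|^2\le2|X|^2+2|Z|^2$ and $|Y|^2\le9(|\hat F|^2+2|Z|^2)$. It follows that

$$22\,\mathcal E_a(X,Y)\ge2|Y|^2-36|X|^2-18|X||Y|\ge|Y|^2-117|X|^2 .$$

Thus $J(X,Y)\ge4|X|^2\ge0$, and Lemma 2.2 applies. $\square$

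**Theorem 3.2** *For monotone data, let $\Lambda\in[0,\infty]$ be the infimum of the numbers $\lambda>0$ such that*

$$\|f(w)\|^2\le\lambda^2\|x(w)\|^2+\lambda\,q(w)\quad\text{whenever }\sum_iw_i=0. \tag{3.3}$$

*Then, with $\ell=\min\{n,m-1\}$,*

$$\frac{\Lambda}{9}\le L^*\le22\,m\binom{m+\ell}{\ell+2}\Lambda\le22\,m\,4^m\Lambda. \tag{3.4}$$

*Proof* Suppose the data are $L$-interpolable. Write a nonzero $w$ with zero sum as $t(w'-w'')$, where $w',w''$ are probability vectors with disjoint supports. Then $t^2(q(w')+q(w''))\le q(w)$. Applying Lemma 2.1 to $w'$ and $w''$ gives

$$\|f(w)\|\le L\|x(w)\|+\sqrt{8Lq(w)}.$$

The inequality $(A+B)^2\le9A^2+\frac98B^2$ yields (3.3) with $\lambda=9L$.

Conversely, suppose (3.3) holds. Choose orthonormal coordinates in an $\ell$-dimensional subspace containing all $x_i-x_j$, and let

$$W=\Big\{(w,x(w)):\sum_iw_i=0\Big\}\subseteq R^{m+\ell}.$$

This space has dimension $m-1$. An elementary vector is determined up to scale by the vanishing of some $m-2$ coordinates. Hence there are $N\le\binom{m+\ell}{\ell+2}$ of them up to scale. Let $\mathcal R$ be a set of $N$ vectors $r$ such that the pairs $(r,x(r))$ represent them.

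By Lemma 2.4, every $w$ with zero sum can be written as $\sum_{r\in\mathcal R}t_rr$, with fewer than $m$ nonzero terms and

$$|t_rr_i|\le|w_i|,\qquad \sum_r\|x(t_rr)\|^2\le\|x(w)\|^2.$$

When $r_ir_j\ne0$, put $\rho_{rij}=|r_j/r_i|^{1/2}$. The first of these bounds gives

$$t_r^2|r_ir_j|\le\min\{\rho_{rij}|w_i|,\ \rho_{rij}^{-1}|w_j|\}^2.$$

Apply (3.3) to each $t_rr$. The Cauchy-Schwarz inequality then gives

$$\|f(w)\|^2\le m\lambda^2\|x(w)\|^2+m\lambda\sum_{r\in\mathcal R}\ \sum_{i<j,\ r_ir_j\ne0}q_{ij}\min\{\rho_{rij}|w_i|,\ \rho_{rij}^{-1}|w_j|\}^2. \tag{3.5}$$

The numbers $\rho_{rij}$ do not depend on $w$.

On each edge of a real network, use (3.5) with $w_i=\Delta h^i$, so that $x(w)=\Delta\hat X$ and $f(w)=\Delta\hat F$. Summing with the weights $c_{uv}$ and using Lemma 2.3, we obtain

$$\sum_{\{u,v\}}c_{uv}\big(\|\Delta\hat F\|^2-m\lambda^2\|\Delta\hat X\|^2\big)_+\le2mN\lambda\sum_{i<j}\hat c_{ij}q_{ij}.$$

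This implies (3.2) with $M=2mN\lambda$. Lemma 3.1 completes the proof. $\square$

Call $A\subseteq E$ *flat* if $q_{ij}=0$ for all $i,j\in A$.

**Corollary 3.1** *Finite monotone data extend to a Lipschitz monotone mapping on $R^n$ if and only if, on every flat set, they agree with an affine mapping.*

*Proof* The affine condition says that $f(w)=0$ whenever $\sum_iw_i=0$, $x(w)=0$ and $q(w)=0$. It is necessary by Theorem 3.2. If it holds, each of the finitely many $r\in\mathcal R$ satisfies (3.3) for large $\lambda$. The proof of the upper bound in (3.4) used (3.3) only for these vectors and their multiples. $\square$

The next theorem shows that this criterion is hard to test. The dimension is part of the input.

**Theorem 3.3** *For rational monotone data, deciding whether $L^*<\infty$ is coNP-complete. Deciding whether the data are $1$-interpolable is coNP-hard.*

*Proof* A flat set on which the data are not affine certifies $L^*=\infty$ in polynomial time. For hardness we use the NP-complete problem PARTITION (see [18]): given positive integers $g_1,\dots,g_k$, decide whether $\sum_r\pm g_r=0$ for some choice of signs.

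Write $w\in R^{3k}$ as $(\xi_r,\eta_r,\zeta_r)_{r\le k}$. Let $S$ be the subspace defined by

$$\xi_r+\eta_r=\xi_1+\eta_1,\quad \zeta_r=-\eta_r\quad(r\le k),\qquad \sum_rg_r(\xi_r-\eta_r)=0.$$

Let $Q$ be the symmetric matrix with $w^TQw=2\sum_r\xi_r(\eta_r+\zeta_r)$. Its entries are $0$ or $1$, its diagonal is zero, and its quadratic form vanishes on $S$. Let $P$ be the orthogonal projection onto $S^\perp$, and put

$$B=-\tfrac12PQP-PQ(I-P).$$

Since $(I-P)Q(I-P)=0$, we have $B+B^T=-Q$. Also $PB=B$.

Put $\tau(w)=\xi_1+\eta_1$, and define $3k+1$ pairs in $R^{3k+1}$ by

$$x_0=f_0=0,\qquad x_i=(Pe_i,0),\qquad f_i=(Be_i,\tau(e_i))\quad(1\le i\le3k).$$

They are rational and computable in polynomial time. They satisfy $q_{0i}=0$ and $q_{ij}=Q_{ij}$, so they are monotone. The coefficient of the zero pair can always be chosen to make the sum of the coefficients vanish. By Corollary 3.1, $L^*=\infty$ exactly when some $w\in S$ satisfies $\xi_r\eta_r=0$ for all $r$ and $(Bw,\tau(w))\ne0$.

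For $w\in S$ with all $\xi_r\eta_r=0$, we have $\xi_r-\eta_r=\pm\tau(w)$. If $\tau(w)=0$, then $w=0$. Otherwise these signs solve PARTITION. Conversely, any solution of PARTITION gives such a $w$ with $\tau(w)=1$. This proves the first statement.

For the second, repeat the proof of Theorem 3.2 in the standard coordinates of $R^n$, so that $N\le2^{m+n}$. By Cramer's rule, the vectors $r\in\mathcal R$ can be chosen rational and of polynomial bit size. The same size bound holds for $\|f(r)\|^2$, $\|x(r)\|^2$ and $q(r)$. Hence there is a polynomial $\pi$ such that data of input size $s$ with $L^*<\infty$ satisfy $L^*<2^{\pi(s)}$. Dividing all $f_i$ by $2^{\pi(s)}$ reduces the first problem to the second. $\square$

We now prove that no finite algebraic system is exact. For $0<r<1$, let $\varphi(r)$ be the infimum of the numbers $t\ge0$ such that, for some $\epsilon>0$, the planar data

$$(0,\,0),\qquad \big(r,\ \mathrm ir+\epsilon t\,e^{-\mathrm i\pi/4}\big),\qquad \big(1,\ \mathrm i+\epsilon\,e^{-\mathrm i\pi/4}\big) \tag{3.6}$$

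are $1$-interpolable. The pairwise inequalities alone would allow $t=0$.

**Theorem 3.4** *Let $\kappa=3+2\sqrt2$. There is an absolute constant $c_0>0$ such that*

$$c_0r^\kappa\le\varphi(r)\le r^\kappa,\qquad 0<r<1. \tag{3.7}$$

*Consequently, for all $n\ge2$, $m\ge3$ and $L>0$, the $L$-interpolable data do not form a semialgebraic subset of $R^{2mn}$.*

*Proof* A planar mapping $F$ satisfies (1.2) with $L=1$ exactly when its difference quotients lie in the half-disc $D=\{\zeta:\operatorname{Re}\zeta\ge0,\ |\zeta|\le1\}$. Write

$$F(z)=\mathrm iz+e^{-\mathrm i\pi/4}G(z). \tag{3.8}$$

Since $D\subseteq\{\operatorname{Re}\zeta\ge0,\ \operatorname{Im}\zeta\le1\}$, every such $F$ has $G\in\mathcal G$. The data (3.6) become $G(0)=0$, $G(r)=\epsilon t$ and $G(1)=\epsilon$.

We use one computation twice. Consider a radial mapping $z\mapsto g(|z|)z/|z|$ with $g$ real, and a radius $\rho>0$ at which $g$ is differentiable. At points with $|z|=\rho$, the limits of the difference quotients fill the circle whose diameter joins $g'(\rho)$ and $g(\rho)/\rho$. If this circle lies in $\Sigma$, then

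$$|g'-g/\rho|\le\frac{g'+g/\rho}{\sqrt2},\quad\text{and hence}\quad \rho g'\le\kappa g. \tag{3.9}$$

For the upper bound, take $1<\nu<\kappa$ and $G(z)=\epsilon z\min\{|z|,1\}^{\nu-1}$. The circles just described lie in the convex set

$$\{\zeta:|\arg\zeta|\le\psi,\ |\zeta|\le\nu\epsilon\}\cup\{0\},\qquad \psi=\arcsin\frac{\nu-1}{\nu+1}<\frac\pi4.$$

Integration along segments shows that all difference quotients of $G$ lie in this set. For a nonzero $\zeta$ in it, $\mathrm i+e^{-\mathrm i\pi/4}\zeta$ has nonnegative real part, and

$$|\mathrm i+e^{-\mathrm i\pi/4}\zeta|^2=1-2|\zeta|\sin(\pi/4-\arg\zeta)+|\zeta|^2\le1$$

provided $\nu\epsilon\le2\sin(\pi/4-\psi)$. Thus $\varphi(r)\le r^\nu$. Now let $\nu\uparrow\kappa$.

For the lower bound, let $F$ be any monotone $1$-Lipschitz interpolant of (3.6). The class $\mathcal G$ is convex and closed under pointwise limits. It is invariant under $G(z)\mapsto e^{-\mathrm i\vartheta}G(e^{\mathrm i\vartheta}z)$ and $G(z)\mapsto\overline{G(\bar z)}$. Averaging $G$ over these symmetries gives a Lipschitz radial member of $\mathcal G$ with profile

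$$g(\rho)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(e^{-\mathrm i\vartheta}G(\rho e^{\mathrm i\vartheta})\big)\,d\vartheta .$$

By (3.9), $\rho^{-\kappa}g(\rho)$ is nonincreasing, so $g(r)\ge r^\kappa g(1)$. Lemma 2.5 with $z_0=0$ and $R=1$ gives

$$g(r)\le C_1\epsilon t,\qquad g(1)\ge\frac1{\sqrt2}\min_{|z|=1}|G(z)|\ge\frac{\epsilon}{\sqrt2\,C_1}.$$

Therefore $t\ge r^\kappa/(\sqrt2\,C_1^2)$, which proves (3.7).

Finally, suppose the interpolable data were semialgebraic. Scale to $L=1$, embed (3.6) in $R^n$, and repeat a pair if $m>3$. By Remark 3.1, the embedding does not affect interpolability. The Tarski-Seidenberg theorem then makes $\varphi$ semialgebraic. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power of $r$ (see [19]). This contradicts (3.7), since $\kappa$ is irrational. $\square$

**Remark 3.2** The theorem excludes every finite system of polynomial or linear matrix inequalities, even with auxiliary variables and quantifiers. In particular, the cone in Remark 3.1 has no semidefinite representation when $m\ge3$. Starting from the pairwise inequalities, no fixed finite number of one-point extension steps of the kind used in [11] is exact.

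The power law is analogous to the classical distortion estimate for planar quasiconformal mappings. It already occurs within one line search: after $1$ is subtracted from each value, the three points in (3.6) are $x$, $x-rF(x)$ and $x-F(x)$, with $x=0$.

## 4 Descent directions and examples

Fix $K$, $L$ and data with $x_i\in K$. Let $\mathcal Z$ be the union of the solution sets of $\mathrm{VI}(F,K)$ over all interpolants $F$ satisfying (1.2). We call $-d$ a *guaranteed descent direction* at $x$ if

$$\gamma(d)=\inf_{z\in\mathcal Z}\langle d,x-z\rangle>0.$$

The decrease of squared distance guaranteed by the step $x-\beta d$ is $2\beta\gamma(d)-\beta^2\|d\|^2$. It is largest for $\beta=\gamma(d)/\|d\|^2$.

The function $\gamma$ depends only on the closed convex hull of $\mathcal Z$. Despite Theorem 3.4, this hull is simple when one direction remains unexplored.

**Theorem 4.1** *Assume the following conditions*:

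(a) *the $x_i$ are distinct, and the data come from a strongly monotone mapping on $R^n$ with Lipschitz constant $L'<L$*;

(b) *some unit vector $e$ is orthogonal to all $f_i$ and all $x_i-x_j$, and $K+Re=K$*;

(c) *some $z\in K$ satisfies $\langle f_i,x_i-z\rangle>0$ for all $i$.*

*Then*

$$\overline{\operatorname{conv}}\,\mathcal Z=\{z\in K:\langle f_i,x_i-z\rangle\ge0\text{ for all }i\}. \tag{4.1}$$

*Proof* Monotonicity and (1.1) give the inclusion $\subseteq$. By (c), the points satisfying all the inequalities strictly are dense in the right side. By (b), it suffices to take such a point $z$ in the hyperplane through the $x_i$ orthogonal to $e$, and to show that $z-\sigma e\in\mathcal Z$ for all large $|\sigma|$.

Identify this hyperplane with $R^{n-1}$, with origin $z$. Restrict the mapping in (a) to it, and project its values onto $e^\perp$. This gives a strongly monotone $L'$-Lipschitz interpolant $T$ on $R^{n-1}$. Choose $\eta>0$ so small that $T_1=T-2\eta I$ is monotone, $L'+6\eta<L$, and

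$$\rho_i=\langle f_i-\eta x_i,x_i\rangle>0\quad\text{for all }i.$$

Since $T_1$ grows at most linearly, a logarithmic cutoff gives a smooth, compactly supported $\chi$ with $0\le\chi\le1$, $\chi(x_i)=1$ and $\|\nabla\chi\|\,\|T_1\|\le\eta$. Then $T_0=\eta I+\chi T_1$ is monotone and $(L'+4\eta)$-Lipschitz, and $T_0(x_i)=f_i-\eta x_i$. Choose $R_0>\max_i\|x_i\|$ such that $T_0(y)=\eta y$ for $\|y\|\ge R_0$. Define $\Phi=(\Phi_1,\Phi_2)$ by

$$\Phi(y,t)=\begin{cases}\big(tT_0(y/t),\ -\langle T_0(y/t),y\rangle\big),&\|y\|<R_0t,\\[2pt] \big(\eta y,\ \eta R_0^2t-2\eta R_0\|y\|\big),&\text{otherwise.}\end{cases}$$

The two formulas agree on the boundary of the cone, and $\Phi$ is Lipschitz. At two points $t(u,1)$ and $t'(u',1)$ of the cone, the monotonicity slack equals $tt'\langle T_0(u)-T_0(u'),u-u'\rangle\ge0$. The second formula is monotone on the whole space. Splitting segments at the boundary shows that $\Phi$ is monotone.

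Consequently

$$\Phi_\sigma(y,s)=\big(\Phi_1(y,s/\sigma),\ \sigma^{-1}\Phi_2(y,s/\sigma)\big)$$

is monotone. Since $\Phi_1$ is $(L'+4\eta)$-Lipschitz in $y$, the Lipschitz constant of $\Phi_\sigma$ is at most $L'+4\eta+O(1/|\sigma|)$. Moreover, $\Phi_\sigma(0,0)=0$ and $\Phi_\sigma(x_i,\sigma)=(f_i-\eta x_i,-\rho_i/\sigma)$.

Prescribe $\Psi(0,0)=0$ and $\Psi(x_i,\sigma)=(\eta x_i,\rho_i/\sigma)$. Because the $x_i$ are distinct and $\rho_i>0$, for large $|\sigma|$ any two of these points $y,y'\in R^n$ satisfy

$$\|\Psi(y)-\Psi(y')\|^2\le2\eta\langle\Psi(y)-\Psi(y'),y-y'\rangle.$$

Equivalently, $I-\Psi/\eta$ is nonexpansive on them. Kirszbraun's theorem therefore extends $\Psi$ to a monotone $2\eta$-Lipschitz mapping on $R^n$.

For large $|\sigma|$, the sum $\Phi_\sigma+\Psi$ satisfies (1.2). It vanishes at $(0,0)$ and equals $(f_i,0)$ at $(x_i,\sigma)$. Translating the last coordinate gives an interpolant that vanishes at $z-\sigma e\in K$. $\square$

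**Corollary 4.1** *Let $K=R^n$, $n\ge3$, and let $F$ be strongly monotone with Lipschitz constant less than $L$. Suppose the data are the values at $x$ and at $\bar x=x-\alpha F(x)$, $\alpha>0$, and that these values are linearly independent with $\langle F(x),F(\bar x)\rangle>0$. Then the guaranteed descent directions at $x$ are exactly the positive multiples of $-d$, with $d$ as in* (1.3). *For this $d$, the step with the largest guaranteed decrease is*

$$\beta=\frac{\theta\alpha\langle F(x),F(\bar x)\rangle}{\|d\|^2}.$$

*In particular, $\theta=0$ does not give a guaranteed descent direction.*

*Proof* The assumptions of Theorem 4.1 hold. By (4.1) and Farkas' lemma, $\gamma(d)=-\infty$ unless $d=\lambda_1F(x)+\lambda_2F(\bar x)$ with $\lambda_1,\lambda_2\ge0$. Both inequalities in (4.1) can be active at once, so in that case $\gamma(d)=\lambda_2\alpha\langle F(x),F(\bar x)\rangle$. $\square$

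**Example 4.1** Corollary 4.1 fails in the plane. Let $L=1$, $\omega=\mathrm i+\epsilon e^{-\mathrm i\pi/4}$ with small $\epsilon>0$, and $F(z)=\omega z$. Take $x=1$ and $\bar x=1-\omega/2$. All assumptions of the corollary except $n\ge3$ hold.

Write any monotone $1$-Lipschitz interpolant $\tilde F$ of these two values in the form (3.8). Then $G(x)=\epsilon x$ and $G(\bar x)=\epsilon\bar x$. By Lemma 2.5, $G=O(\epsilon)$ on the unit disc, uniformly over all such interpolants. If $\tilde F(z)=0$ and $z\ne0$, choose $y$ with $\mathrm iy=z/|z|$. Monotonicity gives

$$0\le\langle\tilde F(y),y-z\rangle=-|z|+O(\epsilon)(1+|z|).$$

Thus two evaluations locate every possible solution within $O(\epsilon)$ of the origin. For $d=F(\bar x)-F(x)=\frac12+O(\epsilon)$, we get $\gamma(d)=\frac12+O(\epsilon)$. Hence $-d$ is a guaranteed descent direction outside the family (1.3).

**Example 4.2** No condition on subsets of bounded size characterizes interpolability in all dimensions, even approximately. Let $n\ge2$, and let $x_1,\dots,x_n$ be the vertices of a simplex in the hyperplane $e^\perp\subset R^n$, where $\|e\|=1$. Let $x_{n+1}$ be their barycenter. Set $f_i=0$ for $i\le n$ and $f_{n+1}=\epsilon e$, with $\epsilon>0$.

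Any $n$ of the points are affinely independent. Their values are therefore taken by a mapping

$$y\mapsto(\langle g,y\rangle+g_0)e-\langle e,y\rangle g,\qquad g\perp e,\quad\|g\|=O(\epsilon),$$

which is monotone and $\|g\|$-Lipschitz. The full set is flat, but the data on it are not affine. By Corollary 3.1, $L^*=\infty$.

## 5 Conclusion

Finite interpolation by Lipschitz monotone mappings on $R^n$ has an exact convex description, but for $n\ge2$ and at least three points it has no semialgebraic one. Whether some Lipschitz constant is possible is decided by the flat subsets of the data, and this decision is coNP-complete. Under the assumptions of Theorem 4.1, the additional interpolation constraints create no descent directions beyond those given by monotonicity and feasibility.

The best dependence on $m$ in (3.4) remains open, including whether a factor depending only on $n$ suffices. All results here assume (1.2) on the whole space; mappings that are only pseudomonotone, or are defined only on $K$, are not covered.
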